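\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rank}_{\mathrm{psd}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\ii}{\mathrm i}

\title{Optimality of sum-of-squares for the separable set,\\
with stronger lower bounds on semidefinite extension complexity}
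\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h_{\Sep}(Q)$ be the largest probability with which a measurement operator
$Q$ on $\C^d\otimes\C^d$ accepts a separable state. Gharibian, Hecht, and
Rudolph showed that a semidefinite extended formulation of $h_{\Sep}$ with small
additive error $a$ has size $d^{\,\Omega(\min\{a^{-1/3},d^\theta\})}$ for each
$\theta<2/7$. We strengthen their theorem in two ways.

First, we show that the sum-of-squares hierarchy is optimal among all such
formulations, up to a polynomial change of dimension. If some formulation of size
$d^{k/200}$ has error $a$, where $4\le k\le d^{1/200}$, then level $k$ of the
hierarchy has error at most $a+d^{-1/200}$ in dimension $d^{1/200}$. Hence
quasipolynomial size suffices for every fixed error exactly when
polylogarithmically many levels do.

Second, we prove the size lower bound
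\[
 \exp\Omega\!\left(\frac{\log^2d}{a^2\log(a^{-1}\log d)}\right)
 \qquad\text{for }d^{-1/800}\le a\le a_0,
\]
and the bound $\exp\Omega(\min\{a^{-2},d\})$ for all $a\le a_0$. With a known
upper bound, this shows that size $2^{\Omega(d)}$ is necessary if and only if
$a=O(d^{-1/2})$. The proofs use a random restriction on the unitary group and a
random measurement built from weak interactions between all pairs of registers.
\end{abstract}

\section{Introduction}

The value of a quantum Merlin--Arthur protocol with two unentangled proofs is
\[
 h_{\Sep}(Q)=\max_{\norm u=\norm v=1}\inner{u\otimes v}{Q(u\otimes v)},
\]
where $0\preceq Q\preceq I$ is the verifier's measurement operator on
$\C^d\otimes\C^d$. An algorithm approximating this number to constant error in
time $\exp(\operatorname{polylog}d)$ would place $\mathrm{QMA}(2)$ in
$\mathrm{EXP}$. The usual candidate is the hierarchy of semidefinite programs
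(SDPs) of Doherty, Parrilo, and Spedalieri~\cite{DPS04}, a form of the
sum-of-squares (SoS) hierarchy. We ask whether any other SDP can do better, and
how large it has to be.

\paragraph{Previous work.}
We use the extended formulations of Harrow, Natarajan, and Wu
(HNW)~\cite{HNW19}, in which the objective depends on $Q$ and the constraints do
not (Definition~\ref{def:ef}). A formulation is $(c,s)$-approximate if its value
is at most $c$ whenever $h_{\Sep}(Q)\le s$. HNW proved the size bound
$d^{\log d/\operatorname{polyloglog}d}$ at error $O(d^{-2})$. They also showed
that SoS needs $\log d/\operatorname{polyloglog}d$ levels at constant error.
Gharibian, Hecht, and Rudolph (GHR)~\cite[Thm.~5.4]{GHR26} considered the
relative gap
\[
 \varrho=\frac{c-s}{\min\{s,1-s\}}.
\]
For small $\varrho$ they proved that the size $r$ satisfies
\begin{equation}\label{eq:ghr}
 \log r=\Omega\!\left(M\log\Bigl(2+\frac{d}{M^{7/2}\log^3d}\Bigr)\right),
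 \qquad M=\min\Bigl\{\varrho^{-1/3},\Bigl(\frac d{\log^3d}\Bigr)^{2/7}\Bigr\}.
\end{equation}
They asked whether the exponents $1/3$ and $2/7$ can be increased, and whether
constant error forces size $\exp(d^{\Omega(1)})$. In the other direction, the de
Finetti theorem of Jeronimo, Wu, and Xu~\cite{JWX26} gives additive error $a$ in
size $d^{O(\sqrt d/a)}$.

\paragraph{Our results.}
Let $\sos_k(Q)$ be the value of the level-$k$ SoS relaxation
(Section~\ref{sec:sos}), which has size at most $(4d+1)^k$. Throughout,
$\gamma=1/200$.

\begin{theorem}[Optimality of sum-of-squares]\label{thm:opt}
Let $d$ be larger than a universal constant, let $N\le d^\gamma$ and
$4\le k\le d^\gamma$, and let $0\le s<c\le1$. Suppose that $h_{\Sep}$ has a
$(c,s)$-approximate formulation of size at most $d^{\gamma k}$ in local
dimension $d$. Then every measurement operator $Q$ on $\C^N\otimes\C^N$
satisfies
\[
 h_{\Sep}(Q)\le s\quad\Longrightarrow\quad\sos_k(Q)\le c+d^{-\gamma}.
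\]
\end{theorem}

Thus an SoS integrality gap gives a lower bound for arbitrary formulations at
almost the same thresholds. We construct a new gap and deduce the following.

\begin{theorem}[Size lower bounds]\label{thm:size}
There are universal constants $c_0,\varrho_0>0$ and $d_0$ such that the
following holds. Let $d\ge d_0$ and $0<s<c\le1$ with $\varrho\le\varrho_0$.
Every $(c,s)$-approximate formulation in local dimension $d$ has size $r$ with
\begin{align}
 \log r&\ge \frac{c_0\log^2d}{\varrho^2\log(\varrho^{-1}\log d)}
 &&\text{if }\varrho\ge d^{-1/800},\label{eq:main1}\\
 \log r&\ge c_0\min\{\varrho^{-2},d\}&&\text{in all cases}.\label{eq:main2}
\end{align}
With $\varrho=2a$, the same bounds hold for formulations of additive error $a$.
They also hold for spectrahedral shadows that consist of states, contain the
separable states, and lie within trace distance $a$ of them.
\end{theorem}

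Write $\xc(d,a)$ for the least size of a formulation with additive error $a$.
Write $k(N,a)$ for the least level $k\ge4$ at which SoS has additive error at
most $a$ in local dimension $N$.

\begin{corollary}[Fixed error]\label{cor:fixed}
Let $\alpha\ge0$. Then $\log\xc(d,a)=O_a(\log^{\alpha+1}d)$ for every fixed $a>0$
if and only if $k(N,a)=O_a(\log^\alpha N)$ for every fixed $a>0$. Likewise,
$\log\xc(d,a)\le d^{o(1)}$ for every fixed $a>0$ if and only if
$k(N,a)\le N^{o(1)}$ for every fixed $a>0$.
\end{corollary}

\begin{corollary}[The threshold for exponential size]\label{cor:threshold}
For $a=a(d)\in(0,1)$, we have $\xc(d,a)=2^{\Omega(d)}$ if and only if
$a=O(d^{-1/2})$. If $a=\Theta(d^{-1/2})$, then $\xc(d,a)=2^{\Theta(d)}$.
\end{corollary}

\paragraph{Comparison with GHR.}
Theorem~\ref{thm:size} improves on \eqref{eq:ghr} at every accuracy. The table
lists lower bounds on $\log r$, up to constant factors.
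\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
additive error & GHR & this paper\\
\hline
small constant & $\log d$ & $\log^2d/\log\log d$\\
$(\log d)^{-\beta}$ & $(\log d)^{1+\beta/3}$ & $(\log d)^{2+2\beta}/\log\log d$\\
$d^{-\beta}$, $0<\beta\le1/800$ & $d^{\beta/3}\log d$ & $d^{2\beta}\log d$\\
$d^{-\beta}$, $0<\beta\le1/2$ & $d^{\beta/3}\log d$ & $d^{2\beta}$\\
at most $d^{-6/7}$ & $d^{2/7}/(\log d)^{6/7}$ & $d$\\
\hline
\end{tabular}
\end{center}
The exponents $1/3$ and $2/7$ become $2$ and $1$. By
Corollary~\ref{cor:threshold}, the exponent $2$ in \eqref{eq:main2} cannot be
increased. We do not decide whether constant error forces size
$\exp(d^{\Omega(1)})$. Corollary~\ref{cor:fixed} reduces that question to the
SoS hierarchy alone.

\paragraph{Application to approximate disentanglers.}
A disentangler with total error $a$ and input dimension $D_{\rm in}$ gives a
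formulation of additive error $a$ and size $2(D_{\rm in}+3d^2+1)$
\cite[Prop.~6.1]{GHR26}. For $a\le d^{-1/4}$, \eqref{eq:main2} therefore gives
$\log D_{\rm in}=\Omega(\min\{a^{-2},d\})$. At fixed error, the bound
$\Omega(\sqrt d)$ of Bostanci et al.~\cite{BGH26} is much stronger than ours.

\paragraph{The SDP model and related work.}
Our results concern extended formulations, and do not bound general algorithms.
Theorem~\ref{thm:opt} is an analogue, for separable states, of the theorem of
Lee, Raghavendra, and Steurer (LRS)~\cite{LRS15} that SoS is optimal for
constraint satisfaction. Since GHR appeared, exponential bounds on
positive-semidefinite (PSD) rank have been obtained for matchings by
OpenAI~\cite{Ope26}, and for constraint satisfaction by Kothari and
Lin~\cite{KL26} and by Pelleriti and Pokutta~\cite{PP26}. We use one idea
from~\cite{KL26} and the main theorem of~\cite{PP26}. Zeiss and
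Berta~\cite{ZB26} determine how fast the hierarchy converges in fixed dimension.

For one-way LOCC measurements, Brand\~ao, Christandl, and Yard~\cite{BCY11}
achieve size $\exp O(a^{-2}\log^2d)$. In its range, \eqref{eq:main1} shows that an
extension of their bound to all measurements would be optimal up to a factor
$\log(a^{-1}\log d)$ in the exponent. We do not claim that our measurements are
one-way LOCC.

\paragraph{Techniques.}
LRS hide a small instance in a random subset of the variables. For
Theorem~\ref{thm:opt} we hide $Q$ in a random tensor factor of $\C^d$, which
changes neither its norm nor its separable value. A formulation then gives a
PSD-valued function $A$ on the unitary group. After slight smoothing, $A$ is close
to a sum of squares of smooth functions, by the variance recursion that Kothari
and Lin use on the cube~\cite[Sec.~1.2]{KL26}. The new step restricts these
functions to unitaries that act only on $\C^m\otimes\phi$, for a random vector
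$\phi$ in a large auxiliary space. Few factors of a tensor representation lie in
that subspace, so the degree falls to $O(\log r/\log d)$. The result is an SoS
certificate for $Q$.

For the integrality gap, each party holds $t$ registers of dimension $n$. Every
register of one party interacts weakly with every register of the other through
an independent random matrix. The product of these $t^2$ interactions has bounded
norm. Combined with the product test of Harrow and Montanaro~\cite{HM13}, its
imaginary part has separable value $O(\sqrt{t/n})$. We show that certifying this
takes size $e^{\Omega(tn)}$.

Extracting $t^2$ tests from $t$ registers is the birthday idea of Aaronson et
al.~\cite{ABD09}. The case $t=1$ is essentially a spiked tensor, and our moment
calculation follows the low-degree analysis of that model~\cite{KWB19}.
Lancien~\cite{Lan16} found the corresponding $k^{-1/2}$ error for symmetric
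extensions without partial transposes. For general $t$, the main difficulty is
that a direct use of the product test would square the gap. We avoid this by
bounding the first-order gain from leaving the set of fully product states.

\paragraph{Open questions.}
Does Theorem~\ref{thm:opt} hold without a change of dimension? Can the factor
$\log(\varrho^{-1}\log d)$ be removed from \eqref{eq:main1}? The true growth of
$k(N,a)$ at fixed $a$ is also left open.

\paragraph{Generative AI disclosure.}
This paper was written by an AI system. Its proofs have not been formally verified.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives definitions and standard facts.
Sections~\ref{sec:planted} and~\ref{sec:witness} construct the integrality gap.
Section~\ref{sec:restrict}, which does not depend on them, treats restrictions on
the unitary group. Section~\ref{sec:main} proves the results stated above.

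\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $C$ denotes a universal constant that may change
between occurrences. For matrices, $\norm\cdot$, $\norm\cdot_F$, and
$\norm\cdot_{\rm tr}$ are the operator, Frobenius, and trace norms. For a random
vector $\xi$ we write $\norm\xi_p=(\E\norm\xi^p)^{1/p}$. A \emph{witness} is a
Hermitian operator $W$ with $\norm W\le1$ and $\Tr(W\sigma)\ge0$ for every
product state $\sigma$.

\subsection{Formulations and positive-semidefinite rank}

\begin{definition}[{\cite{HNW19}, \cite[Def.~5.1]{GHR26}}]\label{def:ef}
A \emph{formulation of size $r$} consists of an affine slice $\mathcal P$ of the
real PSD cone $\mathbb S^r_+$, an affine map $\Phi_Q:\mathcal P\to[0,1]$ for each
measurement operator $0\preceq Q\preceq I$, and a point
$\iota(\sigma)\in\mathcal P$ for each pure product state $\sigma$, such that
$\Phi_Q(\iota(\sigma))=\Tr(Q\sigma)$. It is \emph{$(c,s)$-approximate} if
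$h_{\Sep}(Q)\le s$ implies $\sup\Phi_Q\le c$. It has \emph{additive error $a$} if
$\sup\Phi_Q\le h_{\Sep}(Q)+a$ for all $Q$.
\end{definition}

A spectrahedral shadow of size $r$ is an affine image of such a set $\mathcal P$.
A shadow as in Theorem~\ref{thm:size} gives a formulation of additive error $a$,
by maximizing $\Tr(Q\,\cdot)$ over it. Additive error $a$ implies
$(\frac12+a,\frac12)$-approximation, for which $\varrho=2a$. So the last two
assertions of Theorem~\ref{thm:size} follow from the first.

For a nonnegative matrix $M$, possibly infinite, $\rk M$ is the least $r$ such
that $M(i,j)=\Tr(A_iB_j)$ with $A_i,B_j\in\mathbb S^r_+$.

\begin{lemma}[{\cite{GPT13}, \cite[Lem.~5.2]{GHR26}}]\label{lem:slack}
If $Y_j$ are points of an affine slice of $\mathbb S^r_+$ and $\ell_i$ are affine
functions that are nonnegative on this slice, then $\rk(\ell_i(Y_j))\le r+1$.
\end{lemma}

Let $S_d(c,s)$ have entries $c-\Tr(Q\sigma)$, where $Q$ ranges over measurement
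operators with $h_{\Sep}(Q)\le s$ and $\sigma$ over pure product states. A
$(c,s)$-approximate formulation of size $r$ gives $\rk S_d(c,s)\le r+1$.

Suppose $0<s<1$ and $\varrho\le1$. The rows of $S_d(\frac{1+\varrho}2,\frac12)$
are the operators $(I-W)/2$ with $W$ a witness, and its entries are
$\frac12(\Tr(W\sigma)+\varrho)$. For $b=\min\{s,1-s\}$, the operator $sI-bW$ is a
row of $S_d(c,s)$, with entries $b(\Tr(W\sigma)+\varrho)$. Therefore
\begin{equation}\label{eq:mid}
 \rk\bigl(\Tr(W\sigma)+\varrho\bigr)_{W,\sigma}
 =\rk S_d\bigl(\tfrac{1+\varrho}2,\tfrac12\bigr)\le r+1.
\end{equation}

We need a standard rescaling of the factors; compare~\cite{BDP15}.

\begin{lemma}[Rescaling]\label{lem:scale}
If $M$ has entries in $[0,1]$ and $\rk M\le r$, then the factors can be chosen
with $\Tr A_i\le1$ and $\Tr B_j\le r$.
\end{lemma}

\begin{proof}
Assume $M\ne0$. Compress all factors to the span of the ranges of the $A_i$, and
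then to the span of the ranges of the resulting $B_j$. Each family now has a
positive definite finite average. In particular the $B_j$ are bounded. Choose an
element of largest determinant in their closed convex hull, and make it $I$ by a
congruence, applying the dual congruence to the $A_i$. Then
$\Tr A_i=\Tr(A_iI)\le1$. The derivative of $\det((1-\theta)I+\theta B_j)$ at
$\theta=0$ is nonpositive, so $\Tr B_j\le r$.
\end{proof}

\subsection{The sum-of-squares hierarchy}\label{sec:sos}

Let $\mathcal V_k$ be the space of real functions of two unit vectors
$u,v\in\C^N$ given by polynomials of total degree at most $k$ in their real and
imaginary parts. Then $\dim\mathcal V_k\le(4N+1)^k$. For $k\ge2$, a
\emph{level-$k$ pseudo-expectation} is a linear functional $\pE$ on
$\mathcal V_{2k}$ with $\pE1=1$ and $\pE p^2\ge0$ for $p\in\mathcal V_k$. The
matrix $\pE[uu^*\otimes vv^*]$ is then a state. Put
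\[
 \sos_k(Q)=\sup_{\pE}\pE\inner{u\otimes v}{Q(u\otimes v)}.
\]
The moment matrices $(\pE p_ip_j)$, for a basis $p_i$ of $\mathcal V_k$, make this
a formulation of size $\dim\mathcal V_k$. A Bose-symmetric extension to $k$ copies
of each party with all partial transposes positive defines a level-$k$
pseudo-expectation~\cite[Sec.~4.1]{ZB26}. So the conclusion of
Theorem~\ref{thm:opt} also holds for that version of the hierarchy
of~\cite{DPS04}.

\begin{lemma}\label{lem:pe}
For $f\in\mathcal V_k$ and a level-$k$ pseudo-expectation,
$|\pE f|\le\dim\mathcal V_k\cdot\E|f|$, where $u,v$ are independent and uniform.
\end{lemma}

\begin{proof}
Let $p_i$ be an orthonormal basis of $\mathcal V_k$. By rotation invariance,
$\sum p_i^2$ is the constant $\dim\mathcal V_k$. Hence
$\sum(\pE p_i)^2\le\pE\sum p_i^2=\dim\mathcal V_k$. By Cauchy--Schwarz,
$\sum(\pE p_i)p_i$ is bounded by $\dim\mathcal V_k$ in absolute value. Its inner
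product with $f$ is $\pE f$.
\end{proof}

\subsection{The product test}

Let $\mathcal H=(\C^n)^{\otimes t}$. On $\mathcal H\otimes\mathcal H$, let
$\Pi=\prod_{i}(I+\mathsf F_i)/2$, where $\mathsf F_i$ swaps the $i$th registers of
the two parties. For a unit vector $\psi\in\mathcal H$, define $\varepsilon_\psi$
by $1-\varepsilon_\psi=\max|\inner\psi{x_1\otimes\dots\otimes x_t}|^2$, the maximum
being over unit vectors $x_i$. Harrow and Montanaro~\cite[Thm.~1]{HM13} proved
$\norm{\Pi(\psi\otimes\psi)}^2\le1-\frac{11}{512}\varepsilon_\psi$. In terms of
reduced states,
$\norm{\Pi(\psi\otimes\psi')}^2=2^{-t}\sum_{S\subseteq[t]}\Tr(\psi_S\psi'_S)$, and
$2\Tr(\psi_S\psi_S')\le\Tr\psi_S^2+\Tr\psi_S'^2$. Thus
\begin{equation}\label{eq:hm}
 \varepsilon_\psi+\varepsilon_{\psi'}
 \le100\,\inner{\psi\otimes\psi'}{(I-\Pi)(\psi\otimes\psi')}.
\end{equation}

\subsection{Polynomials in random signs}

On the uniform cube $\{\pm1\}^m$, the noise operator $T_\rho$ multiplies the
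degree-$j$ part of a function by $\rho^j$. We use the following forms of
hypercontractivity~\cite[Ch.~9]{OD14}:
\begin{equation}\label{eq:hyper}
 \norm{T_\rho f}_2\le\norm f_{1+\rho^2},\qquad
 \norm f_2\le e^{\deg f}\norm f_1,\qquad
 \Bigl\lVert b_0+\sum_{l\ge1} b_lz_l\Bigr\rVert_q^2\le b_0^2+q\sum_{l\ge1} b_l^2
 \quad(q\ge2).
\end{equation}

\begin{lemma}\label{lem:step}
Let $v,v_1,\dots,v_m$ be vectors in a Hilbert space. Put
$\nu=\sum\norm{v_l}^2$ and $\nu_*=\sup_{\norm u=1}\sum|\inner u{v_l}|^2$. For
$p\ge4$, the random vector $\xi=\sum z_lv_l$ satisfies
$\norm{v+\xi}_p^2\le\norm v^2+C(\nu+p\nu_*)$.
\end{lemma}

\begin{proof}
Write $\norm{v+\xi}^2=(\norm v^2+2\operatorname{Re}\inner v\xi)+\norm\xi^2$. By
\eqref{eq:hyper}, the first summand has $L^{p/2}$ norm at most
$(\norm v^4+2p\nu_*\norm v^2)^{1/2}\le\norm v^2+p\nu_*$. By Jensen's inequality,
$\norm\xi_p$ is at most $\sqrt{\pi/2}$ times the same norm with standard Gaussians
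in place of signs. Gaussian concentration bounds the latter by
$\sqrt\nu+C\sqrt{p\nu_*}$.
\end{proof}

\subsection{The heat kernel on the unitary group}\label{sec:heat}

The irreducible representations $\pi_\lambda$ of $\mathrm U(\ell)$ are indexed by
integer vectors $\lambda_1\ge\dots\ge\lambda_\ell$. Put
\[
 \omega(\lambda)=\frac1\ell\Bigl(\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\Bigr).
\]
The heat kernel is a semigroup of conjugation-invariant probability measures
$\mu_\tau$ with $\E_{h\sim\mu_\tau}\pi_\lambda(h)=e^{-\tau\omega(\lambda)}I$; see,
for example,~\cite{Lev08}. In particular $\E h=e^{-\tau}I$. We write
$P_\tau F(U)=\E F(Uh)=\E F(hU)$.

Let $b$ be an integer median of the $\lambda_i$. Let $p$ and $p'$ be the sums of
the positive and negative parts of the numbers $\lambda_i-b$. By highest-weight
theory, $\det^{-b}\otimes\pi_\lambda$ occurs in
$U\mapsto U^{\otimes p}\otimes\overline U^{\otimes p'}$. Since a median minimizes
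the sum of distances,
$\frac12\sum_{i,j}|\lambda_i-\lambda_j|\ge\frac\ell2(p+p')$. So there is an
isometry $J$ such that
\begin{equation}\label{eq:tensor}
 \pi_\lambda(R)=J^*\bigl(R^{\otimes p}\otimes\overline R^{\otimes p'}\bigr)J
 \quad\text{whenever }\det R=1,\qquad\text{and}\quad p+p'\le2\omega(\lambda).
\end{equation}

\section{Planted distributions and the Pelleriti--Pokutta bound}\label{sec:planted}

A random sign string is \emph{$D$-wise uniform} if any $D$ or fewer of its
coordinates are jointly uniform. The following is the case $\rho=1/2$ of
\cite[Main Theorem~1]{PP26}.

\begin{theorem}[Pelleriti--Pokutta]\label{thm:pp}
There are universal constants $c_1,c_2>0$ with the following property. Let
$D\ge1$, and let $i$ and $j$ be uniform in two finite sets. Suppose that the
strings $z_i,z'_j\in\{\pm1\}^m$ are both $2D$-wise uniform. Let $F_j$ be
polynomials of degree at most $D$ with $M(i,j)=F_j(z_i)\in[0,1]$. If
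$\E_j(T_{1/4}F_j)(z'_j)\le-\delta<0$, then $\delta e^{c_1D}\le c_2(\rk M)^2$.
\end{theorem}

Strings may repeat, so the indices may carry any rational probabilities. Our
strings will only have small low-degree Fourier weight. We pass to exact
uniformity by duality and hypercontractivity, as in~\cite{AH11,OZ18}.

\begin{proposition}\label{prop:planted}
There are universal constants $B\ge6$ and $c_3>0$ with the following property. Let
$D\ge1$, and let $\mathcal G\subseteq\{\pm1\}^m$ have measure at least
$1-e^{-BD}$. For each $x$ in a finite set $\mathcal X$, let $\beta_x\in[-1,1]^m$
be rational, and let $F_x$ be a multilinear polynomial of degree at most $D$.
Suppose that $0\le F_x\le1$ on $\mathcal G$, that $F_x(\beta_x/4)\le-\delta<0$,
and that
\begin{equation}\label{eq:ld}
 \sum_{j=0}^{2D}\frac{B^j}{j!}\,\E_{x,x'}\inner{\beta_x}{\beta_{x'}}^j\le4
\end{equation}
for independent uniform $x,x'$. Then
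$\rk(F_x(z))_{z\in\mathcal G,x\in\mathcal X}\ge c_3\sqrt\delta\,e^{c_3D}$.
\end{proposition}

\begin{proof}
\emph{Rows.} Some $2D$-wise uniform distribution is supported on $\mathcal G$.
Otherwise, separation gives a polynomial $f$ of degree at most $2D$ with $\E f=0$
and $f>0$ on $\mathcal G$. Its negative part $f_-$ vanishes on $\mathcal G$, so
\eqref{eq:hyper} gives the contradiction
\[
 \norm f_1=2\E f_-\le2e^{-BD/2}\norm f_2\le2e^{-D}\norm f_1.
\]
The constraints on this distribution are rational, so we may take it rational.

\emph{Columns.} Let $\mu_x$ be the product distribution with mean $\beta_x$, and
let $\mu=\E_x\mu_x$. We have
\[
 \sum_{|S|=j}\Bigl(\E_\mu\prod_{l\in S}z_l\Bigr)^2
 \le\frac1{j!}\norm{\E_x\beta_x^{\otimes j}}^2
 =\frac1{j!}\E\inner{\beta_x}{\beta_{x'}}^j.
\]
Let $f\ge0$ have degree at most $2D$. Cauchy--Schwarz, \eqref{eq:ld},
\eqref{eq:hyper}, and H\"older's inequality give
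\[
 \E_\mu f\le2\norm{T_{B^{-1/2}}f}_2\le2\norm f_{1+1/B}
 \le2\norm f_1^{\frac{B-1}{B+1}}\norm f_2^{\frac2{B+1}}\le2e^{4D/B}\,\E f.
\]
Put $K=\lceil3e^{4D/B}\rceil$. The functional $f\mapsto\E f-\E_\mu f/K$ is
nonnegative on all such $f$. By Farkas' lemma it is represented, in degrees up to
$2D$, by a nonnegative rational measure $\mu'$. Thus $\mu/K+\mu'$ is a $2D$-wise
uniform probability distribution.

For each pair $(x,z)$ take a column with weight $\mu_x(z)/(K|\mathcal X|)$, string
$z$, and polynomial $F_x$. For each $z$ take one more column, with weight
$\mu'(z)$, string $z$, and the zero polynomial. Repeated rows, repeated columns,
and zero columns do not raise the PSD rank. By multilinearity,
$\E_{\mu_x}T_{1/4}F_x=F_x(\beta_x/4)$. Theorem~\ref{thm:pp} therefore applies with
$\delta/K$. Choosing $B$ so that $4/B\le c_1/2$ completes the proof.
\end{proof}

\section{Product states and witnesses from weak interactions}\label{sec:witness}

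Let $\mathcal H=(\C^n)^{\otimes t}$ and $\mathcal X=(\{\pm n^{-1/2}\}^n)^t$. For
tuples $x,y$ of $t$ unit vectors, write $X=x_1\otimes\dots\otimes x_t$ and
$Y=y_1\otimes\dots\otimes y_t$. For $x\in\mathcal X$, let
$\sigma_x=XX^*\otimes XX^*$.

\begin{proposition}[Witnesses with large PSD rank]\label{prop:witness}
There are universal constants $C_*\ge4$ and $0<c_*\le1$ such that the following
holds for $t\ge1$ and $n\ge C_*t$. There is a finite family of witnesses $W_z$ on
$\mathcal H\otimes\mathcal H$ with
\[
 \rk\bigl(\Tr(W_z\sigma_x)+\eta\bigr)_{z,\,x\in\mathcal X}\ge e^{c_*tn}
 \qquad\text{for all }0\le\eta\le c_*\sqrt{t/n}.
\]
\end{proposition}

For each pair $e=(i,j)\in[t]^2$, let $Z_e$ be an $n^2\times n^2$ matrix of
independent uniform signs, and let $z$ be the string of all these signs. Let
$w_e=(Z_e+Z_e^{\mathsf T})/(2n)$ act on register $i$ of the first party and
register $j$ of the second. Number the pairs from $1$ to $t^2$, and define
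\[
 V(\zeta)=\Bigl(I+\frac\zeta tw_{t^2}\Bigr)\cdots\Bigl(I+\frac\zeta tw_1\Bigr),
 \qquad H_z=\frac{V(\ii)-V(\ii)^*}{2\ii}.
\]
The Hermitian operator $H_z$ is multilinear in $z$, of degree at most $t^2$.

\subsection{The separable value}

Put $E_X=XX^*\otimes I$ and $E_Y=I\otimes YY^*$.

\begin{lemma}\label{lem:good}
There is a universal $C_1\ge1$ such that, for $n\ge4t$, the following holds with
probability at least $1-e^{-tn}$. We have $\norm{H_z}\le C_1$, and for all tuples
$x,y$ of unit vectors in $\C^n$,
\begin{equation}\label{eq:grad}
 \norm{E_XH_z(X\otimes Y)}\le C_1\sqrt{t/n},\qquad
 \norm{E_YH_z(X\otimes Y)}\le C_1\sqrt{t/n}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the norm.} Outside an event of probability $2t^2e^{-n^2}$, every
$\norm{w_e}$ is at most $C$~\cite[Thm.~4.4.5]{Ver18}. Since $w_e$ is Hermitian,
$\norm{I+\ii w_e/t}^2=1+\norm{w_e}^2/t^2$. Hence
$\norm{H_z}\le\norm{V(\ii)}\le e^{C^2/2}$.

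\emph{Step 2: a fixed product state.} Put $p=4tn\le n^2$. Fix $x,y$ and
$|\zeta|=2$. Let $\Psi_0=X\otimes Y$ and $\Psi_e=(I+\zeta w_e/t)\Psi_{e-1}$.

Let $M_{\alpha\alpha'}$, for $\alpha,\alpha'\in[n^2]$, be the matrix units on the
two registers of the pair $e$. Expanding in a basis of these registers shows that,
for all vectors $\Psi$ and $u$,
\[
 \sum\norm{M_{\alpha\alpha'}\Psi}^2=n^2\norm\Psi^2,\quad
 \sum\norm{E_YM_{\alpha\alpha'}\Psi}^2\le n\norm\Psi^2,\quad
 \sum|\inner u{M_{\alpha\alpha'}\Psi}|^2\le\norm u^2\norm\Psi^2.
\]
The middle bound holds because $E_Y$ is dominated by the projector
$I\otimes y_jy_j^*$ on the pair, which has rank $n$. The coefficient of one sign
in $w_e$ is $(M_{\alpha\alpha'}+M_{\alpha'\alpha})/(2n)$, and by convexity this
symmetrization does not increase the three sums.

Apply Lemma~\ref{lem:step} conditionally on $Z_1,\dots,Z_{e-1}$, and then the
triangle inequality in $L^{p/2}$. With $\Gamma_e=E_Y(\Psi_e-\Psi_0)$, we get
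\[
 \norm{\Psi_e}_p^2\le\Bigl(1+\frac C{t^2}\Bigl(1+\frac p{n^2}\Bigr)\Bigr)\norm{\Psi_{e-1}}_p^2,
 \qquad
 \norm{\Gamma_e}_p^2\le\norm{\Gamma_{e-1}}_p^2
 +\frac C{t^2}\Bigl(\frac1n+\frac p{n^2}\Bigr)\norm{\Psi_{e-1}}_p^2.
\]
The first recursion gives $\norm{\Psi_e}_p\le C$ for all $e$. The second then gives
$\norm{\Gamma_{t^2}}_p\le C\sqrt{t/n}$. Write
$V(\zeta)=I+\sum_{l\ge1}\zeta^lV_l$. Cauchy's formula on $|\zeta|=2$ yields
\begin{equation}\label{eq:coef}
 \norm{E_YV_l(X\otimes Y)}_p\le C2^{-l}\sqrt{t/n}.
\end{equation}

\emph{Step 3: all product states.} Fix $z$, and let
$f_l(x,y)=\norm{E_YV_l(X\otimes Y)}^2$. Each summand of $V_l$ acts on at most $l$
registers of each party. Its compression by $Y$ is therefore an operator on at
most $l$ registers of the first party, of degree at most $2l$ in $y$. So on the
product of the $2t$ unit spheres, $f_l$ agrees with a real polynomial of total
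degree at most $8l$.

Choose a net of geodesic mesh $1/(16l)$ in each sphere. The product $\mathcal N_l$
of these nets has at most $(Cl)^{4tn}=(Cl)^p$ points. Starting from a maximizer of
$f_l$, move each vector along a great circle at a constant speed of at most
$1/(16l)$, so as to reach $\mathcal N_l$ at time $1$. Along this path, continued
for all real times, $f_l$ is an exponential sum with frequencies in
$[-\frac12,\frac12]$. Bernstein's inequality for functions of exponential type
bounds its derivative by $\frac12\max f_l$. Hence
$\max f_l\le2\max_{\mathcal N_l}f_l$. With \eqref{eq:coef},
\[
 \Bigl\lVert\max_{x,y}\norm{E_Y(V(\ii)-I)(X\otimes Y)}\Bigr\rVert_p
 \le\sum_{l\ge1}\sqrt2\,|\mathcal N_l|^{1/p}\,C2^{-l}\sqrt{t/n}\le C\sqrt{t/n}.
\]
By Markov's inequality, the maximum is at most $C\sqrt{t/n}$, with a larger $C$,
outside an event of probability $e^{-p}$.

The same argument applies to $E_X$. It also applies to $V(\ii)^*$, which is the
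product in reverse order at $\zeta=-\ii$. These four bounds give \eqref{eq:grad}.
The total failure probability is at most
$2t^2e^{-n^2}+4e^{-4tn}\le e^{-tn}$.
\end{proof}

Let $\mathcal G$ be the event in Lemma~\ref{lem:good}. Put
\[
 \vartheta=5C_1\sqrt{t/n},\qquad C_2=202C_1,\qquad
 W_z=\frac{\vartheta I-H_z+200C_1(I-\Pi)}{C_2}.
\]

\begin{lemma}\label{lem:block}
If $\vartheta\le1$ and $z\in\mathcal G$, then $W_z$ is a witness.
\end{lemma}

\begin{proof}
The triangle inequality gives $\norm{W_z}\le1$. Let $\psi,\psi'\in\mathcal H$ be
unit vectors, and put $\varepsilon=\varepsilon_\psi+\varepsilon_{\psi'}$. Using
closest fully product vectors, write $\psi=bX+\xi$ and $\psi'=b'Y+\xi'$ with
$\xi\perp X$ and $\xi'\perp Y$. Then $\norm\xi^2+\norm{\xi'}^2=\varepsilon$, and
\[
 \psi\otimes\psi'=bb'\,X\otimes Y+\Delta,\qquad
 \Delta=b'\,\xi\otimes Y+b\,X\otimes\xi'+\xi\otimes\xi',\qquad
 \norm\Delta^2\le\varepsilon.
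\]
By \eqref{eq:grad}, $|\inner{X\otimes Y}{H_z(X\otimes Y)}|\le\vartheta/5$. The
first two terms of $\Delta$ lie in the ranges of $E_Y$ and $E_X$, and the third
has norm at most $\varepsilon/2$. Thus
$|\inner\Delta{H_z(X\otimes Y)}|\le2\vartheta/5+C_1\varepsilon/2$. Finally,
$|\inner\Delta{H_z\Delta}|\le C_1\varepsilon$. Altogether,
\[
 \inner{\psi\otimes\psi'}{H_z(\psi\otimes\psi')}\le\vartheta+2C_1\varepsilon.
\]
Now \eqref{eq:hm} shows that $W_z$ has nonnegative expectation in
$\psi\otimes\psi'$.
\end{proof}

\subsection{The rank bound and the integrality gap}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
We use the witnesses $W_z$ with $z\in\mathcal G$. Choose a rational $\kappa$ with
$30\vartheta\le\kappa t\le31\vartheta$, and put
$D=\lfloor(256eB\kappa^2)^{-1}\rfloor$. Note that $\kappa^{-2}=\Theta(tn)$ and
$\kappa^{-2}\le tn$. For large $C_*$ we therefore have
\[
 \kappa t\le1,\qquad t^2\le D,\qquad BD\le tn,\qquad D=\Omega(tn).
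\]
For $c_*\le5/202$ we also have $\eta\le\vartheta/C_2$. Since $\Pi$ fixes
$X\otimes X$,
\[
 F_x(z):=\frac{\Tr(W_z\sigma_x)+\eta}2
 =\frac{\vartheta-\Tr(H_z\sigma_x)}{2C_2}+\frac\eta2.
\]
This polynomial is multilinear of degree at most $D$, and it takes values in
$[0,1]$ on $\mathcal G$. We check the other hypotheses of
Proposition~\ref{prop:planted}.

\emph{The planted value.} Let the block of $\beta_x$ at $e=(i,j)$ be
$\kappa n\,x_ix_i^{\mathsf T}\otimes x_jx_j^{\mathsf T}$. Its entries are
$\pm\kappa/n$. At $z=\beta_x/4$, the vector $X\otimes X$ is an eigenvector of every
$w_e$, with eigenvalue $\kappa/4$. At this point,
\[
 \Tr(H_z\sigma_x)=\operatorname{Im}\Bigl(1+\frac{\ii\kappa}{4t}\Bigr)^{t^2}
 \ge\sin\Bigl(t^2\arctan\frac\kappa{4t}\Bigr)\ge\frac{\kappa t}{10}\ge3\vartheta.
\]
So $F_x(\beta_x/4)\le-\delta$ with $\delta=\vartheta/(2C_2)=\Omega(n^{-1/2})$.

\emph{The moments.} We have $\inner{\beta_x}{\beta_{x'}}=\kappa^2G^2$, where
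$G=\sum_{i\le t}n\inner{x_i}{x_i'}^2$. The variables $\sqrt n\inner{x_i}{x_i'}$ are
independent normalized sums of signs, so their even moments are at most those of
a standard Gaussian. Comparison with a $\chi^2$ variable gives
$\E G^l\le(t+2l)^l$. For $j\ge1$ it follows that
\[
 \E\inner{\beta_x}{\beta_{x'}}^j\le\kappa^{2j}(t+4j)^{2j}
 \le(2\kappa t)^{2j}+(8\kappa j)^{2j}.
\]
Using $j!\ge(j/e)^j$ and $t^2\le D$, the sum in \eqref{eq:ld} is at most
\[
 \exp(4B\kappa^2t^2)+\sum_{j=1}^{2D}(64eB\kappa^2j)^j\le e+\sum_{j\ge1}2^{-j}<4.
\]
Proposition~\ref{prop:planted} gives rank at least $c_3\sqrt\delta\,e^{c_3D}$.
This exceeds $e^{c_*tn}$ once $c_*$ is small and $C_*$ is large.
\end{proof}

\begin{corollary}[An integrality gap]\label{cor:gap}
After enlarging $C_*$, there is a universal $0<c_4\le1$ such that the following
holds for $n\ge C_*t$. We have $k:=\lfloor c_4n\rfloor\ge4$, and some measurement
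operator $Q$ in local dimension $n^t$ satisfies
\[
 h_{\Sep}(Q)\le\frac12,\qquad\sos_k(Q)>\frac12+\frac{c_*}2\sqrt{t/n}.
\]
\end{corollary}

\begin{proof}
Put $\eta=c_*\sqrt{t/n}$, and suppose that none of the operators $(I-W_z)/2$ has
this property. Then $\pE\inner{u\otimes v}{W_z(u\otimes v)}+\eta\ge0$ for all
$z\in\mathcal G$ and all level-$k$ pseudo-expectations.

Let $\mathcal U$ be the space of functions on $\mathcal X$ obtained from
$\mathcal V_k$ by setting $u=v=X$. They have degree at most $tk$ in $tn$ signs, so
$\dim\mathcal U\le(en/k)^{tk}$. Consider the linear functionals $\Lambda$ on the
span of products of two elements of $\mathcal U$ that satisfy $\Lambda1=1$ and
$\Lambda f^2\ge0$ for $f\in\mathcal U$. Their moment matrices form an affine slice
of $\mathbb S_+^{\dim\mathcal U}$. This slice contains the evaluations at all
$x\in\mathcal X$, and each of its points gives a level-$k$ pseudo-expectation by
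the substitution $u=v=X$. Lemma~\ref{lem:slack} and
Proposition~\ref{prop:witness} now give $e^{c_*tn}\le(en/k)^{tk}+1$. This is false
when $c_4\log(e/c_4)\le c_*/2$ and $C_*$ is large.
\end{proof}

\section{Random restrictions on the unitary group}\label{sec:restrict}

In this section $U$ is Haar-distributed on the unitary group of $\C^m\otimes\C^q$,
and $\phi$ is an independent uniform unit vector in $\C^q$. For
$g\in\mathrm{SU}(m)$, put
\[
 R_{g,\phi}=g\otimes\phi\phi^*+I\otimes(I-\phi\phi^*).
\]
This is a unitary of determinant one. Degree in $g$ means total degree in the
entries of $g$ and $\overline g$.

\begin{lemma}[Degree reduction]\label{lem:restrict}
Let $F$ be a square-integrable matrix-valued function on $\mathrm U(mq)$. Let
$\tau,K>0$, and let $j\ge1$ be an integer. There is a continuous function
$\widehat F(g,\phi,U)$, polynomial of degree at most $2j-2$ in $g$, such that for
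every $g\in\mathrm{SU}(m)$,
\[
 \E_{\phi,U}\norm{P_\tau F(R_{g,\phi}U)-\widehat F(g,\phi,U)}_F^2
 \le\max\bigl\{2(K/q)^j,\,e^{-\tau K}\bigr\}\;\E\norm{F(U)}_F^2.
\]
\end{lemma}

\begin{proof}
Treating each entry separately, we may assume that $F$ is scalar. By the
Peter--Weyl theorem,
\[
 F(U)=\sum_\lambda\sqrt{\dim\pi_\lambda}\,\Tr(C_\lambda\pi_\lambda(U)),\qquad
 \E|F|^2=\sum_\lambda\norm{C_\lambda}_F^2.
\]
With $R=R_{g,\phi}$, the function $U\mapsto P_\tau F(RU)$ has coefficients
$e^{-\tau\omega(\lambda)}C_\lambda\pi_\lambda(R)$. We define $\widehat F$ by
modifying these coefficients. If $\omega(\lambda)>K/2$, we replace the coefficient
by zero, with squared error at most $e^{-\tau K}\norm{C_\lambda}_F^2$.

Finitely many $\lambda$ remain, and for each of them \eqref{eq:tensor} holds with
$p+p'\le K$. Consider the commuting projectors $I\otimes\phi\phi^*$ on each of the
first $p$ tensor factors, and their conjugates on each of the last $p'$. Let
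$\Theta_\phi$ project onto the joint eigenspaces in which fewer than $j$
projectors of each group have eigenvalue one. Expanding the two summands of $R$ in
every factor shows that
$\Theta_\phi(R^{\otimes p}\otimes\overline R^{\otimes p'})$ has degree at most
$2j-2$ in $g$. We replace $\pi_\lambda(R)$ by
$J^*\Theta_\phi(R^{\otimes p}\otimes\overline R^{\otimes p'})J$. The squared error
in the coefficient is at most
\[
 \norm{C_\lambda J^*(I-\Theta_\phi)}_F^2
 =\Tr\bigl(C_\lambda J^*(I-\Theta_\phi)JC_\lambda^*\bigr).
\]
The operator $I-\Theta_\phi$ is dominated by the sum of all products of $j$
distinct projectors from one group. Moreover, $\E(\phi\phi^*)^{\otimes j}$ is the
projector onto the symmetric subspace divided by $\binom{q+j-1}j$. Hence
\[
 \E_\phi(I-\Theta_\phi)\preceq
 \frac{\binom pj+\binom{p'}j}{\binom{q+j-1}j}\,I\preceq2(K/q)^jI.
\]
Summing the squared errors over $\lambda$ proves the lemma.
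\end{proof}

\begin{proposition}[Restricted PSD functions are nearly sums of squares]\label{prop:local}
Let $A:\mathrm U(mq)\to\mathbb S^r_+$ be measurable with $A\preceq I$. Let
$\tau>0$, let $j,L\ge1$ be integers, and suppose that
\[
 \delta:=\max\Bigl\{\sqrt2\Bigl(\frac{L^2}{\tau q}\Bigr)^{j/2},\,e^{-L/2}\Bigr\}\le1.
\]
For every distribution of $g\in\mathrm{SU}(m)$ there are $\phi$, $U_0$, and a
Hermitian matrix polynomial $\Sigma(g)$ with two properties. For every
$Y\succeq0$, the function $\Tr(\Sigma(g)Y)$ is a sum of squares of real polynomials
of degree at most $2j-2$. Also,
\[
 \E_g\norm{P_\tau A(R_{g,\phi}U_0)-\Sigma(g)}_{\rm tr}\le5r\delta.
\]
\end{proposition}

\begin{proof}
We start with the recursion of Kothari and Lin~\cite[Sec.~1.2]{KL26}. Put
$P=P_{\tau/L}$ and $A_0=A$, and define
\[
 F_i=A_i^{1/2},\qquad A_{i+1}=P(F_i^2)-(PF_i)^2.
\]
At each point, $A_{i+1}$ is the variance of a random symmetric matrix. It is
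therefore PSD, and is unchanged if a constant multiple of $I$ is subtracted from
$F_i$. If $A_i\preceq4^{-i}I$, then $\norm{F_i-2^{-i-1}I}\le2^{-i-1}$, and so
$A_{i+1}\preceq4^{-i-1}I$. Thus $A_i\preceq4^{-i}I$ for all $i$. Iterating
$PA_i=(PF_i)^2+A_{i+1}$ gives
\[
 P_\tau A(U)=A_L(U)+\sum_{i=0}^{L-1}\E_{h_i}\bigl[(PF_i)(Uh_i)^2\bigr],
 \qquad h_i\sim\mu_{(L-1-i)\tau/L}.
\]

Apply Lemma~\ref{lem:restrict} to each $F_i$, with time $\tau/L$ and $K=L^2/\tau$.
Its error factor is $\delta^2$. Define
\[
 \Sigma_{\phi,U}(g)=\sum_{i=0}^{L-1}
 \E_{h_i}\bigl[\widehat F_i(g,\phi,Uh_i)\,\widehat F_i(g,\phi,Uh_i)^*\bigr].
\]
Then $\Tr(\Sigma_{\phi,U}Y)=\sum_i\E\norm{Y^{1/2}\widehat F_i}_F^2$ has a PSD Gram
matrix in the real monomials of degree at most $2j-2$. This is the first property.

For the second, use $\norm{MM^*-M'M'^*}_{\rm tr}\le\norm{M-M'}_F(2\norm M_F+\norm{M-M'}_F)$
and Cauchy--Schwarz. Since $Uh_i$ is Haar-distributed and
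$\E\norm{F_i}_F^2\le r4^{-i}$, we obtain for every $g$
\[
 \E_{\phi,U}\norm{P_\tau A(R_{g,\phi}U)-\Sigma_{\phi,U}(g)}_{\rm tr}
 \le r4^{-L}+\sum_{i\ge0}\delta(2+\delta)\,r4^{-i}\le5r\delta.
\]
Average over $g$, and fix a pair $(\phi,U_0)$ whose error is at most the mean.
\end{proof}

\section{Semidefinite extension complexity and the hierarchy}\label{sec:main}

Theorem~\ref{thm:opt} follows from Lemma~\ref{lem:slack} and the next proposition.

\begin{proposition}\label{prop:lift}
Let $d,N,k,c,s$ be as in Theorem~\ref{thm:opt}, and suppose that
$\rk S_d(c,s)\le d^{\gamma k}+1$. Then $\sos_k(Q)\le c+d^{-\gamma}$ for every
measurement operator $Q$ on $\C^N\otimes\C^N$ with $h_{\Sep}(Q)\le s$.
\end{proposition}

\begin{proof}
\emph{Step 1: hiding the instance.} Put $m=2N+2$ and $q=\lfloor d/m\rfloor$.
Regard $\C^m\otimes\C^q$ as a subspace of $\C^d$, and extend operators by zero.
Write $\C^m=\C e_0\oplus\C e_1\oplus\C^N\oplus\C^N$. Let $\widehat Q$ act as $Q$ on
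the first party's first copy of $\C^N$ and the second party's second copy, and as
the identity on both factors $\C^q$. For $U\in\mathrm U(mq)$, put
\[
 Q_U=(U\otimes U)^*\,\widehat Q\,(U\otimes U).
\]
Local unitaries, partial traces, and compressions send product states to product
operators that are PSD with trace at most one. Hence $h_{\Sep}(Q_U)\le s$, and
each $Q_U$ is a row of $S_d(c,s)$.

Let $r=\rk S_d(c,s)\le d^{2\gamma k}$. By Lemma~\ref{lem:scale},
\begin{equation}\label{eq:fact}
 c-\Tr(Q_U\sigma)=\Tr(A(U)B_\sigma),\qquad\Tr A(U)\le1,\qquad\Tr B_\sigma\le r,
\end{equation}
with PSD factors of size $r$. With the $B_\sigma$ fixed, the pairs $(U,A)$
satisfying these conditions form a compact set. Taking the lexicographically least
$A$ for each $U$ makes $A(U)$ Borel measurable.

\emph{Step 2: smoothing.} Put $\varepsilon=d^{-\gamma}$ and
$\tau=(\varepsilon/12)^2$, and let $Q'=\E_{h\sim\mu_\tau}Q_h$. We have
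$\E(h-I)^*(h-I)=2(1-e^{-\tau})I\preceq2\tau I$. So
$\E\norm{(h\otimes h)\Psi-\Psi}\le2\sqrt{2\tau}$ for every unit vector $\Psi$, and
\begin{equation}\label{eq:noise}
 \norm{Q'-\widehat Q}\le4\sqrt{2\tau}\le\varepsilon/2.
\end{equation}
Replace $U$ by $hU$ in \eqref{eq:fact} and average. For unit vectors
$x,y\in\C^m\otimes\C^q$ and $\sigma=xx^*\otimes yy^*$, this gives
\begin{equation}\label{eq:smooth}
 c-\inner{Ux\otimes Uy}{Q'(Ux\otimes Uy)}=\Tr(P_\tau A(U)B_\sigma).
\end{equation}

\emph{Step 3: restriction.} For unit vectors $u$ and $v$ in the first and second
copies of $\C^N$, let
\[
 g(u,v)=I-(e_0-u)(e_0-u)^*-(e_1-v)(e_1-v)^*.
\]
This is a product of two commuting reflections, so it lies in $\mathrm{SU}(m)$. It
has degree two in $(u,v)$, and it maps $e_0$ to $u$ and $e_1$ to $v$.

Take $j=\lfloor k/8\rfloor+1$ and $L=\lceil j\log d\rceil$. For large $d$,
\[
 \frac{L^2}{\tau q}\le Cd^{5\gamma-1}\log^2d\le d^{-0.97}.
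\]
As $j>k/8$, the parameter of Proposition~\ref{prop:local} satisfies
$\delta\le\sqrt2\,d^{-0.06k}$. Apply that proposition to $g=g(u,v)$ with $u,v$
uniform, obtaining $\phi$, $U_0$, and $\Sigma$. In \eqref{eq:smooth}, choose
\[
 x=U_0^*(e_0\otimes\phi),\qquad y=U_0^*(e_1\otimes\phi),\qquad U=R_{g(u,v),\phi}U_0.
\]
Then $Ux=u\otimes\phi$ and $Uy=v\otimes\phi$, while $B_\sigma$ does not depend on
$u$ or $v$. Writing $\Psi=(u\otimes\phi)\otimes(v\otimes\phi)$, we conclude that
\begin{equation}\label{eq:cert}
 c-\inner\Psi{Q'\Psi}=\Tr\bigl(\Sigma(g(u,v))B_\sigma\bigr)+f(u,v),
 \qquad\E|f|\le5r^2\delta.
\end{equation}
The first term on the right is a sum of squares of polynomials of degree at most
$4j-4\le k/2$. The left side has degree $4\le k$. Hence $f\in\mathcal V_k$.

\emph{Step 4: conclusion.} Let $\pE$ be a level-$k$ pseudo-expectation. Since
$\dim\mathcal V_k\le d^{2\gamma k}$, Lemma~\ref{lem:pe} gives
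\[
 |\pE f|\le5\sqrt2\,d^{6\gamma k-0.06k}=5\sqrt2\,d^{-0.03k}\le\varepsilon/2.
\]
So \eqref{eq:cert} implies $\pE\inner\Psi{Q'\Psi}\le c+\varepsilon/2$. The matrix
$\pE\,\Psi\Psi^*$ is a state, and \eqref{eq:noise} now yields
$\pE\inner{u\otimes v}{Q(u\otimes v)}=\pE\inner\Psi{\widehat Q\Psi}\le c+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For \eqref{eq:main1}, assume $\varrho\ge d^{-\gamma/4}$ and put
\[
 \ell=\log(\varrho^{-1}\log d),\qquad
 t=\Bigl\lfloor\frac{\gamma\log d}{2\ell}\Bigr\rfloor,\qquad
 n=\Bigl\lfloor\frac{c_*^2\,t}{9\varrho^2}\Bigr\rfloor,\qquad
 k=\lfloor c_4n\rfloor.
\]
For large $d$ we have $1\le\ell\le\frac\gamma2\log d$, so $1\le t\le\log d$. Thus
$n\le e^{2\ell}$ and $k\le n^t\le d^\gamma$. For small $\varrho_0$ we also have
$n\ge C_*t$. Since $c_*\sqrt{t/n}\ge3\varrho\ge\varrho+2d^{-\gamma}$,
Corollary~\ref{cor:gap} gives $Q$ in local dimension $N=n^t$ with
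\[
 h_{\Sep}(Q)\le\frac12,\qquad\sos_k(Q)>\frac{1+\varrho}2+d^{-\gamma}.
\]
By Proposition~\ref{prop:lift} and \eqref{eq:mid}, $r>d^{\gamma k}$. As
$k=\Omega(\log d/(\varrho^2\ell))$, this is \eqref{eq:main1}.

For \eqref{eq:main2}, take $t=1$ and
$n=\min\{d,\lfloor c_*^2/\varrho^2\rfloor\}$. For suitable $d_0$ and $\varrho_0$,
this $n$ exceeds any prescribed constant. A witness on $\C^n\otimes\C^n$, extended
by zero, is a witness on $\C^d\otimes\C^d$. Proposition~\ref{prop:witness} with
$\eta=\varrho$ and \eqref{eq:mid} give $r+1\ge e^{c_*n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
A bound on levels gives a bound on size, because $\xc(d,a)\le(4d+1)^{k(d,a)}$. For
the converse, put $d=N^{200}$ and
$k=\max\{4,\lceil\log\xc(d,a/2)/\log N\rceil\}$, so that
$\xc(d,a/2)\le d^{\gamma k}$. The two hypotheses on size give $k=O_a(\log^\alpha N)$
and $k\le N^{o(1)}$, respectively. In both cases $k\le N$ for large $N$. Given $Q$,
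apply Theorem~\ref{thm:opt} with $s=h_{\Sep}(Q)$ and $c=s+a/2$; if $c>1$, use
$\sos_k(Q)\le1$ instead. We get $\sos_k(Q)\le h_{\Sep}(Q)+a/2+1/N$. Hence
$k(N,a)\le k$ for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $a=O(d^{-1/2})$, then \eqref{eq:main2} gives $\xc(d,a)=2^{\Omega(d)}$. For the
upper bound, consider the states on
$\operatorname{Sym}^k(\C^d)\otimes\operatorname{Sym}^k(\C^d)$. Their marginals on
one copy of each party include all separable states. They lie within trace
distance $\sqrt d/k$ of the separable set, by~\cite{JWX26} (see also
\cite[Sec.~3.1]{ZB26}). Taking $k=\lceil\sqrt d/a\rceil$ and passing to real
matrices gives
\[
 \xc(d,a)\le2\binom{d+k-1}k^2.
\]
This is $2^{O(d)}$ if $a=\Omega(d^{-1/2})$. It is $2^{o(d)}$ along any sequence on
which $a\sqrt d\to\infty$.
\end{proof}

\begin{thebibliography}{BGH$^+$26}\small
\bibitem[ABD$^+$09]{ABD09} S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor.
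The power of unentanglement. \emph{Theory Comput.} 5 (2009).
\bibitem[AH11]{AH11} P.~Austrin and J.~H\aa stad. Randomly supported independence and
resistance. \emph{SIAM J. Comput.} 40 (2011).
\bibitem[BCY11]{BCY11} F.~Brand\~ao, M.~Christandl, and J.~Yard. A quasipolynomial-time
algorithm for the quantum separability problem. STOC 2011.
\bibitem[BDP15]{BDP15} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1
polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153 (2015).
\bibitem[BGH$^+$26]{BGH26} J.~Bostanci, S.~Grewal, J.~Haferkamp, A.~Huang, Y.~Hwang,
A.~Natarajan, and C.~Nirkhe. A quantum oracle separation between QMA(2) and QMA.
arXiv:2609.02865.
\bibitem[DPS04]{DPS04} A.~Doherty, P.~Parrilo, and F.~Spedalieri. Complete family of
separability criteria. \emph{Phys. Rev. A} 69 (2004).
\bibitem[GHR26]{GHR26} S.~Gharibian, C.~Hecht, and D.~Rudolph. Semidefinite extension
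complexity of the separable set, with applications to approximate disentanglers.
arXiv:2609.09033.
\bibitem[GPT13]{GPT13} J.~Gouveia, P.~Parrilo, and R.~Thomas. Lifts of convex sets and
cone factorizations. \emph{Math. Oper. Res.} 38 (2013).
\bibitem[HM13]{HM13} A.~Harrow and A.~Montanaro. Testing product states, quantum
Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60 (2013).
\bibitem[HNW19]{HNW19} A.~Harrow, A.~Natarajan, and X.~Wu. Limitations of semidefinite
programs for separable states and entangled games. \emph{Commun. Math. Phys.} 366 (2019).
\bibitem[JWX26]{JWX26} F.~G.~Jeronimo, P.~Wu, and H.~Xu. Optimal quantum de Finetti
theorems via argmax rounding. arXiv:2608.02590.
\bibitem[KL26]{KL26} P.~K.~Kothari and A.~D.~Lin. Exponential lower bounds on
semidefinite programming relaxations for CSPs. arXiv:2612.02300.
\bibitem[KWB19]{KWB19} D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational
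hardness of hypothesis testing: predictions using the low-degree likelihood ratio.
arXiv:1907.11636.
\bibitem[Lan16]{Lan16} C.~Lancien. $k$-extendibility of high-dimensional bipartite
quantum states. \emph{Random Matrices Theory Appl.} 5 (2016).
\bibitem[L\'ev08]{Lev08} T.~L\'evy. Schur--Weyl duality and the heat kernel measure on
the unitary group. \emph{Adv. Math.} 218 (2008).
\bibitem[LRS15]{LRS15} J.~R.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the
size of semidefinite programming relaxations. STOC 2015.
\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem[Ope26]{Ope26} OpenAI. Exponential PSD rank of positively shifted matching
matrices. Preprint, github.com/openai/math, 2026.
\bibitem[OZ18]{OZ18} R.~O'Donnell and Y.~Zhao. On closeness to $k$-wise uniformity.
RANDOM 2018.
\bibitem[PP26]{PP26} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and
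semidefinite formulations and their approximations via bounded independence.
arXiv:2612.35578.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem[ZB26]{ZB26} J.~A.~Zeiss and M.~Berta. The power of PPT in quantum de Finetti
theorems. arXiv:2612.25029.
\end{thebibliography}

\end{document}
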